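# An Upper Bound Theorem for Linear Complementarity Problems with Matrices of Exact Order k

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $M$ is a **P**-, **N**-, almost **P**- or almost **N**-matrix, the number of solutions of LCP$(M,q)$ is bounded independently of the order $n$ of $M$. These classes are the first two levels of the hierarchy of matrices of exact order $k$. We show that for every fixed $k\ge 2$, the largest number of solutions allowed by a **P**-matrix, or by an **N**-matrix, of exact order $k$ is $\Theta(n^{\lfloor k/2\rfloor})$. This is the growth rate in the upper bound theorem for $k$-dimensional polytopes. For **P**-matrices of exact order $k$, the maximum is exactly $2n-1$ when $k=2$ and is $4n+O(1)$ when $k=3$. The upper bounds hold for every $q$ and do not assume symmetry. The lower bounds come from symmetric matrices.

## 1. Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with

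$$x\ge 0,\qquad w:=Mx+q\ge 0,\qquad x^Tw=0. \tag{1}$$

The signs of the principal minors of $M$ restrict the number of solutions. A **P**-matrix gives exactly one solution, and an **N**-matrix gives at most three (Kojima and Saigal 1979, 1981). Gowda 1993 used an index formula of Stewart 1991 to find the exact number for every $q$, both for **N**-matrices and for negative almost **N**-matrices. In the latter case there are at most four.

These classes belong to a hierarchy introduced by Mohan, Parthasarathy and Sridhar 1994. An $n\times n$ matrix is a **P**-*matrix of exact order* $k$ if its principal minors of orders $1,\dots,n-k$ are positive and those of the last $k$ orders are negative. Interchanging "positive" and "negative" defines an **N**-*matrix of exact order* $k$. Exact order one gives the almost **P**- and almost **N**-matrices.

Those authors characterized exact order one by solution counts and investigated exact order two. For general $k$ and $n\ge k+3$, Sridhar 1996 proved that a matrix of exact order $k$ is a **Q**-matrix if and only if its degree is $\pm1$. So the *signed* number of solutions stays in $\{-1,0,1\}$.

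We ask how large the *actual* number of solutions can be. As far as we know, this has not been studied for general $k$. Let $\mu_P(n,k)$ and $\mu_N(n,k)$ be the largest number of solutions of (1), over all $q$ and all $n\times n$ **P**-matrices, respectively **N**-matrices, of exact order $k$. For fixed $k$, the index counting used for exact order one gives only the bound $O(n^{k-1})$, since there are that many minors of the exceptional sign. The true answer is roughly the square root of this. Put

$$B(n,k):=\binom{n}{\lfloor k/2\rfloor}+\binom{n}{\lfloor (k-1)/2\rfloor}.$$

We prove that $\mu_P(n,k)\le 2B(n,k)+1$ for $1\le k\le n$, and that

$$\mu_P(n,k)=\Theta\big(n^{\lfloor k/2\rfloor}\big),\qquad \mu_N(n,k)=\Theta\big(n^{\lfloor k/2\rfloor}\big)\qquad (k\ge2\text{ fixed},\ n\to\infty).$$

The largest number of vertices of a $k$-dimensional polytope with $n$ facets grows at the same rate (McMullen 1970). Our matrices are nonsingular, so no such polytope is given with the problem. In §3 we show instead that the vectors whose sign is reversed by the matrix form two opposite cones. These cones take the place of the linear objective in the usual proof of the upper bound theorem. The upper bounds follow in §4, the examples are built in §5, and §6 combines the two.

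*Notation.* We write $[n]=\{1,\dots,n\}$, and we take the empty principal minor to be $1$. For a solution $x$ of (1), we let

$$I=\{i:x_i>0\},\qquad K=\{i:x_i=w_i=0\},\qquad M^S_{II}=M_{KK}-M_{KI}M_{II}^{-1}M_{IK}.$$

The solution is *nondegenerate* if $K$ is empty.

## 2. Degree and index

Suppose that all principal minors of $M$ are nonzero. Then (1) has finitely many solutions for each $q$, and $\deg M$ is defined. We use the following known facts, which are stated in Gowda 1993, §§2–4. For every $q$,

$$\deg M=\sum_{x\text{ solves (1)}}\operatorname{index}(M,q,x). \tag{2}$$

Each index is given by Stewart's formula

$$\operatorname{index}(M,q,x)=(\operatorname{sgn}\det M_{II})\deg M^S_{II}, \tag{3}$$

where the last factor is $1$ if $K$ is empty. The degree is $1$ if $M$ is a **P**-matrix or has only positive entries. Finally,

$$\deg M^{-1}=(\operatorname{sgn}\det M)\deg M. \tag{4}$$

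It is convenient to work with inverses. The map $x\mapsto Mx+q$ is a bijection between the solutions of LCP$(M,q)$ and those of LCP$(M^{-1},-M^{-1}q)$. Each principal minor of $M^{-1}$ equals the complementary principal minor of $M$ divided by $\det M$.

For $1\le k\le n$, we say that $M$ has *type* $k$ if

$$\det M_{\alpha\alpha}>0\ \text{ for }|\alpha|<k,\qquad \det M_{\alpha\alpha}<0\ \text{ for }|\alpha|\ge k. \tag{5}$$

Then $M$ has type $k$ if and only if $M^{-1}$ is a **P**-matrix of exact order $k$, that is, has type $n+1-k$. Hence $\mu_P(n,k)$ is also the largest number of solutions for a matrix of type $k$, and

$$\mu_P(n,k)=\mu_P(n,n+1-k). \tag{6}$$

For $n\ge k+3$, the degree bound in the next lemma follows from Sridhar's theorem. We need it for all $n$, so we include a proof.

**Lemma 1.** *Let $M$ have type $k$. Then $|\deg M|\le1$, and every solution of (1) has index $-1$, $0$ or $1$. The index is $-1$ if $|I|\ge k$, and it is $1$ if $|I\cup K|<k$.*

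*Proof.* The principal minors of $M^S_{II}$ are the numbers $\det M_{I\cup\gamma,I\cup\gamma}/\det M_{II}$ with $\gamma\subseteq K$. They are all positive if $|I|\ge k$ or $|I\cup K|<k$, so (3) gives the last assertion. In the remaining case $M^S_{II}$ has type $k-|I|$. It therefore suffices to prove the degree bound.

We show $\deg M\le1$ by induction on $n$. A negative $1\times1$ matrix has degree $0$. Let $n\ge2$, and take for $q$ the last unit vector $e_n$. Let $M'$ be the leading principal submatrix of order $n-1$. It has type $k$ or is a **P**-matrix, so the solution $x=0$ has index $\deg M'\le1$.

Any other solution satisfies $M_{II}x_I=-(e_n)_I$. Since $M_{II}$ is nonsingular, we have $n\in I$ and

$$0<x_n=-\det M_{I\setminus n,\,I\setminus n}\big/\det M_{II}.$$

By (5), $|I|=k$, so this solution has index $-1$. Now (2) gives $\deg M\le 1$.

The same bound applies to $M^{-1}$. Since $\det M<0$, (4) gives $\deg M\ge-1$. □

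## 3. Sign-reversed vectors

Call $u\ne0$ *reversed* if $u_i(Mu)_i\le0$ for all $i$. The difference of two distinct solutions $x,x'$ of (1) is reversed, because

$$(x_i'-x_i)(w_i'-w_i)=-x_i'w_i-x_iw_i'\le0 .$$

A **P**-matrix has no reversed vectors (see Cottle, Pang and Stone 1992). Those of an **N**-matrix, which has type $1$, lie in two opposite orthants (see Parthasarathy and Ravindran 1990). For type $k$ we have the following description.

**Lemma 2.** *Let $M$ have type $k$. There is a set $C$ of reversed vectors with the following properties.*

(a) *If $u$ is reversed, exactly one of $u$ and $-u$ belongs to $C$.*

(b) *For $\beta\subseteq[n]$, the set $C_\beta:=\{u\in C:(Mu)_\beta=0\}$ is nonempty and connected if $|\beta|<k$, and is empty if $|\beta|\ge k$.*

*Proof.* For $t\in[0,1]^n$ and $\lambda>0$, put $T=\operatorname{diag}(t)$ and $G(t,\lambda)=\lambda TM+\mathrm{Id}-T$. The equation $G(t,\lambda)u=0$ reads

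$$\lambda t_i(Mu)_i+(1-t_i)u_i=0\qquad(i\in[n]), \tag{7}$$

so its nonzero solutions are reversed. Since the determinant is linear in each row,

$$f_t(\lambda):=\det G(t,\lambda)=\sum_{\alpha\subseteq[n]}\lambda^{|\alpha|}\det M_{\alpha\alpha}\prod_{i\in\alpha}t_i\prod_{i\notin\alpha}(1-t_i). \tag{8}$$

The term indexed by $\alpha$ is nonzero exactly when $\{i:t_i=1\}\subseteq\alpha\subseteq\{i:t_i>0\}$. Let

$$\Omega=\big\{t\in[0,1]^n:\ |\{i:t_i=1\}|<k\le|\{i:t_i>0\}|\big\}.$$

This set is convex. Indeed, a proper convex combination of two points of the cube has coordinate $1$ only where both points do, and has a positive coordinate wherever either point does.

If $t\notin\Omega$, the nonzero terms of (8) all have the same sign, so $f_t$ has no positive root. If $t\in\Omega$, both signs occur. By (5), the function $\lambda^{1/2-k}f_t(\lambda)$ then has a negative derivative on $(0,\infty)$ and decreases from $+\infty$ to $-\infty$. So $f_t$ has exactly one positive root $\lambda(t)$. This root is simple and depends continuously on $t\in\Omega$.

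The matrix $G(t,\lambda(t))$ has rank $n-1$. Otherwise its adjugate would vanish, and so would $f_t'(\lambda(t))$. Its kernel is therefore a line that varies continuously with $t$. Because $\Omega$ is convex, this map into projective space lifts to the unit sphere. In other words, there is a continuous unit vector $\xi(t)$, $t\in\Omega$, spanning the kernel. Define

$$C=\{\rho\,\xi(t):\rho>0,\ t\in\Omega\}.$$

To prove (a), fix a reversed vector $u$. The pairs $(t,\lambda)$ satisfying (7) are obtained as follows. Choose any $\lambda>0$. Where $u_i=(Mu)_i=0$, choose any $t_i\in[0,1]$. For every other $i$, set

$$t_i=\frac{u_i}{u_i-\lambda(Mu)_i}\in[0,1]. \tag{9}$$

These pairs form a nonempty connected set. For each of them $f_t(\lambda)=0$, so $t\in\Omega$, $\lambda=\lambda(t)$, and $\xi(t)=\pm u/\|u\|$. By continuity, the sign is the same for all of them. This proves (a).

To prove (b), let $\Omega_\beta=\{t\in\Omega:t_i=1\text{ for }i\in\beta\}$. This set is convex, and it is nonempty exactly when $|\beta|<k$. If $t\in\Omega_\beta$, then $\xi(t)\in C_\beta$ by (7). Conversely, let $u\in C_\beta$. The description above provides a pair $(t,\lambda)$ satisfying (7) with $t\in\Omega_\beta$, and $\xi(t)=u/\|u\|$ by (a). Thus $C_\beta$ is the image of $(0,\infty)\times\Omega_\beta$ under the continuous map $(\rho,t)\mapsto\rho\,\xi(t)$, and (b) follows. □

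The next lemma says that, on any $k$ coordinates, the image of $C$ under $M$ misses a closed orthant.

**Lemma 3.** *Let $M$ and $C$ be as in Lemma 2. Every $k$-element set $\alpha\subseteq[n]$ has a partition $\alpha=\alpha^+\cup\alpha^-$, with one part possibly empty, such that no $u\in C$ satisfies*

$$(Mu)_{\alpha^+}\ge0,\qquad (Mu)_{\alpha^-}\le0. \tag{10}$$

*Proof.* Let $i\in\alpha$. The set $C_{\alpha\setminus i}$ is nonempty and connected, and $(Mu)_i$ does not vanish on it because $C_\alpha$ is empty. Put $i$ in $\alpha^+$ if $(Mu)_i<0$ on this set, and in $\alpha^-$ otherwise. Then no point of $C_{\alpha\setminus i}$ satisfies (10).

Let $E$ be the set of $u\in C$ satisfying (10), and suppose that $E$ is nonempty. Choose a maximal $\beta\subseteq\alpha$ such that $E\cap C_\beta$ is nonempty. Then $\beta\ne\alpha$. By maximality, the inequalities in (10) indexed by $\alpha\setminus\beta$ are strict at every point of $E\cap C_\beta$. Hence $E\cap C_\beta$ is both open and closed in $C_\beta$, and so $C_\beta\subseteq E$.

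For $i\in\alpha\setminus\beta$, this gives $C_{\alpha\setminus i}\subseteq C_\beta\subseteq E$, a contradiction. □

## 4. Upper bounds on the number of solutions

Given Lemma 3, we can count solutions in the way that vertices are counted in proofs of the upper bound theorem (McMullen 1970, Alon and Kalai 1985, Seidel 1995). The sets $\alpha^+$ and $\alpha^-$ play the roles of the ascending and descending edges at a vertex.

**Theorem 1.** *For $1\le k\le n$, we have $\mu_P(n,k)\le 2B(n,k)+1$.*

*Proof.* Let $M$ have type $k$, and fix $q$. Call a solution *large* if $w$ has at least $k$ zero coordinates, and *small* otherwise. For each large solution $x$, choose a $k$-element set $\alpha(x)$ on which $w$ vanishes, and partition it as in Lemma 3. Consider the two families of sets

$$\mathcal F^\pm(x)=\{\gamma:\ \alpha^\pm(x)\subseteq\gamma\subseteq\alpha(x)\}.$$

We claim that $\mathcal F^-(x)$ and $\mathcal F^-(x')$ are disjoint for distinct large solutions $x,x'$. Suppose they are not. Then $\alpha^-(x)\subseteq\alpha(x')$ and $\alpha^-(x')\subseteq\alpha(x)$. On $\alpha(x)$, the vector $M(x'-x)=w'-w$ coincides with $w'$. It is therefore nonnegative on $\alpha^+(x)$ and zero on $\alpha^-(x)$. Lemma 3 gives $x'-x\notin C$. Exchanging $x$ and $x'$ gives $x-x'\notin C$. Since $x'-x$ is reversed, this contradicts Lemma 2(a).

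The families $\mathcal F^+(x)$ are pairwise disjoint for the same reason. If $\alpha^+(x)\subseteq\alpha(x')$, then $M(x-x')$ is zero on $\alpha^+(x)$ and nonpositive on $\alpha^-(x)$, so $x-x'\notin C$. The symmetric inclusion would give $x'-x\notin C$.

Since $|\alpha^+(x)|+|\alpha^-(x)|=k$, every large solution satisfies

$$|\alpha^-(x)|\le\lfloor k/2\rfloor\qquad\text{or}\qquad|\alpha^+(x)|\le\lfloor (k-1)/2\rfloor .$$

In the first case $\mathcal F^-(x)$ contains a set of size $\lfloor k/2\rfloor$. In the second, $\mathcal F^+(x)$ contains a set of size $\lfloor(k-1)/2\rfloor$. By disjointness, the number $L$ of large solutions is at most $B(n,k)$.

Let $S$ be the number of small solutions. By Lemma 1, each small solution has index $1$ and each large solution has index at least $-1$. So (2) gives $S-L\le\deg M\le1$, and therefore $S+L\le2B(n,k)+1$. □

**Theorem 2.** *For $1\le k<n$, we have $\mu_N(n,k)\le k\,\big(2B(n-1,k)+1\big)+3$.*

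*Proof.* A matrix $M$ is the inverse of an **N**-matrix of exact order $k$ if and only if

$$\det M_{\alpha\alpha}>0\ \text{ for }|\alpha|<k\text{ and for }|\alpha|=n,\qquad \det M_{\alpha\alpha}<0\ \text{ for }k\le|\alpha|<n. \tag{11}$$

Let $M$ satisfy (11), and put $\gamma=\{1,\dots,k\}$.

Fix $i\in\gamma$. Deleting coordinate $i$ maps the solutions with $x_i=0$ injectively to solutions of a problem whose matrix has order $n-1$ and type $k$. By Theorem 1, there are at most $2B(n-1,k)+1$ of them.

Every remaining solution has $x_\gamma>0$, hence $w_\gamma=0$. This equation determines $x_\gamma$ from the other coordinates. Those coordinates solve an LCP whose matrix is the Schur complement of $M_{\gamma\gamma}$ in $M$. By (11), this Schur complement has positive proper principal minors and a negative determinant. Its inverse is an **N**-matrix, so there are at most three such solutions. □

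## 5. Problems with many solutions

Throughout this section, $k=2r+\epsilon$ with $r\ge1$ and $\epsilon\in\{0,1\}$, and $p\ge1$ is an integer such that

$$n\ge r(p+1)+2\epsilon. \tag{12}$$

Consider a smooth function $\varphi$ on a polyhedron $\{y\in R^k:b+Uy\ge0\}$, where $U\in R^{n\times k}$. Call a feasible point a *regular vertex* if exactly $k$ constraints are tight there, their gradients are linearly independent, and $\nabla\varphi$ is a combination of these gradients with positive coefficients. A regular vertex persists, with the same tight set, under small changes of $U$ and of the coefficients of a quadratic $\varphi$.

We need many regular vertices for an objective that is linear except for one negative square. Polytopes with large two-dimensional shadows were constructed by Amenta and Ziegler 1999, and ones whose shadows follow a parabola by Bach, Disser, Huiberts and Mosis 2025. The next lemma is an explicit construction in that spirit. It also draws on the sawtooth expansion of the square function used by Yarotsky 2017.

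**Lemma 4.** *Under (12), there are $U$, $b$ and $c$ such that $\varphi(y)=c^Ty-y_k^2$ has at least $2^\epsilon p^r$ regular vertices.*

*Proof.* We use the variables $a_1,\dots,a_r$ and $d_0,\dots,d_r$, with $d_0$ as the coordinate $y_k$. If $\epsilon=0$, we replace $d_r$ by the constant $1/2$. If $\epsilon=1$, we keep $d_r$ as a variable and impose the two constraints $1/3\le d_r\le2/3$. In both cases there are $k$ variables.

For $1\le l\le r$ and $0\le j\le p$, impose $g_{lj}\ge0$, where

$$g_{lj}=\begin{cases}a_l-2jp\,d_{l-1}+j^2,& j\text{ even},\\ a_l+2d_l-1-2jp\,d_{l-1}+j^2,& j\text{ odd}.\end{cases}$$

Add copies of the constraint $1\ge0$ until there are $n$ constraints. Let

$$\varphi=\sum_{l=1}^r p^{-2l}a_l+p^{-2r}d_r-d_0^2 .$$

We construct vertices backwards. Start with $d_r=1/2$ if $\epsilon=0$, and with $d_r\in\{1/3,2/3\}$ if $\epsilon=1$. Suppose $d_l\in(0,1)$ is known. Choose one of the $p$ pairs of consecutive integers in $\{0,\dots,p\}$, and call its even member $j_0$ and its odd member $j_1$. Set

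$$s=(1-d_l)j_0+d_lj_1,\qquad d_{l-1}=s/p\in(0,1),\qquad a_l=s^2-d_l^2 .$$

At the resulting point,

$$g_{lj}=(s-j)^2-d_l^2\quad(j\text{ even}),\qquad g_{lj}=(s-j)^2-(1-d_l)^2\quad(j\text{ odd}).$$

The even integer nearest to $s$ is $j_0$, at distance $d_l$. The odd integer nearest to $s$ is $j_1$, at distance $1-d_l$. So $g_{lj_0}=g_{lj_1}=0$, and the other $g_{lj}$ are positive.

This gives $2^\epsilon p^r$ feasible points with distinct sets of exactly $k$ tight constraints. Since $j_0\neq j_1$, the two tight equations at level $l$ determine $d_{l-1}$ and $a_l$ from $d_l$. Hence the tight gradients are independent.

At such a point we have

$$(1-d_l)\nabla g_{lj_0}+d_l\nabla g_{lj_1}=\nabla\big(a_l+d_l^2-p^2d_{l-1}^2\big).$$

Multiply by $p^{-2l}$ and sum over $l$. The right-hand sides telescope to

$$\nabla\varphi-p^{-2r}(1-2d_r)\nabla d_r .$$

If $\epsilon=0$, this is $\nabla\varphi$. If $\epsilon=1$, the vector $(1-2d_r)\nabla d_r$ is one third of the gradient of the tight constraint, which is $d_r-1/3\ge0$ or $2/3-d_r\ge0$. In both cases $\nabla\varphi$ is a positive combination of all $k$ tight gradients. □

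**Theorem 3.** *Assume (12). Then $\mu_P(n,k)\ge2^{\epsilon+1}p^r-1$. If also $n>k$, then $\mu_N(n,k)\ge2^\epsilon p^r$. Both bounds hold even for symmetric matrices.*

*Proof.* Start with the data of Lemma 4, and put $V=2^\epsilon p^r$. Perturb $U$ slightly so that all its square submatrices are nonsingular. Then replace $\varphi$ by

$$c^Ty+\tfrac12y^THy,\qquad H=2\operatorname{diag}(\delta,\dots,\delta,-1),$$

with $\delta>0$ small. The $V$ regular vertices persist. Define

$$M_0=UH^{-1}U^T,\qquad q=b-UH^{-1}c .$$

At a regular vertex $y$ we have $Hy+c=U^Tx$, where $x$ is positive on the tight set and zero elsewhere. Hence $M_0x+q=b+Uy$. So LCP$(M_0,q)$ has $V$ nondegenerate solutions with distinct supports of size $k$.

Let $U'$ consist of the first $k-1$ columns of $U$. As $\delta\to0$, we have $2\delta M_0\to U'U'^T$. We may therefore fix $\delta$ so small that all principal minors of $M_0$ of order less than $k$ are positive. Write $U_\alpha$ for the rows of $U$ indexed by $\alpha$. For $|\alpha|=k$,

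$$\det(M_0)_{\alpha\alpha}=(\det U_\alpha)^2\det H^{-1}<0 .$$

Now let $M=M_0+\eta W$, where $W$ is symmetric and $\eta>0$ is small. The signs just found persist. So do the $V$ solutions, because they are nondegenerate and their supporting submatrices are nonsingular.

For $|\alpha|>k$, let $W[\alpha]$ be the matrix, in an orthonormal basis, of the quadratic form of $W_{\alpha\alpha}$ restricted to $\ker U_\alpha^T$. Computing in an orthonormal basis adapted to $\operatorname{range}U_\alpha\oplus\ker U_\alpha^T$ gives

$$\det M_{\alpha\alpha}=\eta^{|\alpha|-k}\Big(\det H^{-1}\,\det(U_\alpha^TU_\alpha)\,\det W[\alpha]+O(\eta)\Big). \tag{13}$$

For the first bound, take $W=\mathrm{Id}$. By (13), $M$ has type $k$. Our $V$ solutions have index $-1$. By Lemma 1, every other solution has index at most $1$, and $\deg M\ge-1$. So (2) requires at least $V-1$ further solutions.

For the second bound, let $n>k$. Any $k+1$ rows of $U$ satisfy a linear relation with no zero coefficient. Hence no coordinate vanishes identically on $\ker U^T$, and this space contains a unit vector $z$ with no zero coordinate. Take

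$$W=\mathrm{Id}-\theta zz^T,\qquad\text{where }\theta>1\text{ and }\theta(1-z_i^2)<1\text{ for all }i.$$

Every proper principal submatrix of $W$ is positive definite, so $\det W[\alpha]>0$ for $\alpha\ne[n]$. For $\alpha=[n]$ we have $\det W[\alpha]=1-\theta<0$. By (13), $M$ satisfies (11). Thus $M^{-1}$ is an **N**-matrix of exact order $k$, and the corresponding problem has at least $V$ solutions. □

## 6. The maximum number of solutions

We can now answer the question raised in the introduction.

**Theorem 4.**

(a) *For fixed $k\ge2$, both $\mu_P(n,k)$ and $\mu_N(n,k)$ are $\Theta(n^{\lfloor k/2\rfloor})$ as $n\to\infty$.*

(b) *If $2\le k\le n-1$ and $r=\lfloor\frac12\min\{k,n+1-k\}\rfloor$, then*

$$\Big(\frac n{3r}\Big)^r\le\mu_P(n,k)\le5\Big(\frac{en}r\Big)^r .$$

(c) *For $n\ge2$, $\mu_P(n,2)=2n-1$.*

(d) *For $n\ge4$, $4n-13\le\mu_P(n,3)\le4n+1$.*

*Proof.* Parts (a) and (d) follow from Theorems 1–3, with $r=\lfloor k/2\rfloor$ and $p=\lfloor(n-2\epsilon)/r\rfloor-1$.

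For (b), we may assume by (6) that $n\ge2k-1=4r+2\epsilon-1$. The same choice of $p$ then satisfies

$$p\ge\frac{n-2\epsilon+1}{r}-2\ge\frac n{3r}\ge1,$$

and Theorem 3 gives the lower bound. The upper bound follows from $2B(n,k)+1\le5\binom nr\le5(en/r)^r$.

For (c), let $M$ have type $2$. Let $m$ be the number of solutions with $|I|\le1$, and $m'$ the number with $|I|\ge2$. Lemma 1 and (2) give

$$m'\le m-\deg M. \tag{14}$$

There is at most one solution with support $\{i\}$, and it requires $q_i<0$. The zero solution requires $q\ge0$. Hence $m\le n$.

If $m\le n-1$, then (14) gives $m+m'\le2n-1$. If $m=n$, then $q<0$ and every singleton supports a solution. The inequalities $M_{ji}x_i+q_j\ge0$ then force all entries of $M$ to be positive. So $\deg M=1$, and again $m+m'\le2n-1$.

To see that this value is attained, use the type $2$ matrix from the proof of Theorem 3 with $p=n-1$. Before the perturbation, $U'$ is a column of ones. So $M$ has positive entries when the perturbations are small, and $\deg M=1$. Since $m'\ge n-1$, (14) gives $m\ge n$. □

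## 7. Concluding remarks and open problems

The dimension-free solution counts known for exact orders zero and one fail from exact order two onward, even though the degree remains bounded. By Theorem 4(b), a single sign change in the sequence of principal minors permits exponentially many solutions when it occurs near order $n/2$.

Two questions remain open.

The first concerns the leading constant. For fixed $k=2r+\epsilon$, Theorems 1 and 3 place $\mu_P(n,k)/(2^{\epsilon+1}n^r)$ asymptotically between $1/r^r$ and $1/r!$. These agree for $k=2$ and $k=3$. We have not determined the constant for $k\ge4$, nor the constant for $\mu_N(n,k)$.

The second concerns the hypothesis. Suppose that all principal minors are nonzero and that those of order at most $n-k$ are positive, while the others have arbitrary signs. Is the number of solutions still $O(n^{\lfloor k/2\rfloor})$ for fixed $k$? Our proof does not cover this case, because Lemma 2 depends on there being only one sign change in (8).

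## References

Alon, N. and Kalai, G. (1985). A Simple Proof of the Upper Bound Theorem. *European J. Combin.* **6** 211–214.

Amenta, N. and Ziegler, G. M. (1999). Deformed Products and Maximal Shadows of Polytopes. *Contemp. Math.* **223** 57–90.

Bach, E., Disser, Y., Huiberts, S. and Mosis, N. (2025). An Unconditional Lower Bound for the Active-Set Method in Convex Quadratic Maximization. Preprint.

Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992). *The Linear Complementarity Problem*. Academic Press, Boston.

Gowda, M. S. (1993). Applications of Degree Theory to Linear Complementarity Problems. *Math. Oper. Res.* **18** 868–879.

Kojima, M. and Saigal, R. (1979). On the Number of Solutions to a Class of Linear Complementarity Problems. *Math. Programming* **17** 136–139.

Kojima, M. and Saigal, R. (1981). On the Number of Solutions to a Class of Complementarity Problems. *Math. Programming* **21** 190–203.

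McMullen, P. (1970). The Maximum Numbers of Faces of a Convex Polytope. *Mathematika* **17** 179–184.

Mohan, S. R., Parthasarathy, T. and Sridhar, R. (1994). The Linear Complementarity Problem with Exact Order Matrices. *Math. Oper. Res.* **19** 618–644.

Parthasarathy, T. and Ravindran, G. (1990). N-matrices. *Linear Algebra Appl.* **139** 89–102.

Seidel, R. (1995). The Upper Bound Theorem for Polytopes: An Easy Proof of Its Asymptotic Version. *Comput. Geom.* **5** 115–116.

Sridhar, R. (1996). The Degree of an Exact Order Matrix. *Math. Oper. Res.* **21** 427–441.

Stewart, D. E. (1991). A Degree Theory Approach to Degeneracy of LCPs. Research Report, Department of Mathematics, University of Queensland.

Yarotsky, D. (2017). Error Bounds for Approximations with Deep ReLU Networks. *Neural Networks* **94** 103–114.
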